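\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setenumerate{label={\normalfont(\roman*)}, itemsep=0em}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1. }}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\sP}{\mathscr P}

\title[Sharp Schauder estimates for ROT]{Sharp uniform Schauder estimates for optimal transport with any power regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study quadratic optimal transport regularised by the $p$-th power of the density of the plan, for every $p\in(1,\infty)$. For marginals with $C^s$-densities we bound the potentials in $C^{s+\min(2,p')}_{\rm loc}$, uniformly for small regularisation parameters, with an arbitrarily small loss at integer exponents. The bound holds wherever the unregularised transport map is a diffeomorphism, and hence on an open set of full measure without any hypothesis on that map. The exponent is optimal.

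In particular, the uniform Lipschitz estimate of Gvalani and Koch for the transport-like map, which was known for $p\le 2$ and expected to fail for $p>2$, holds for $C^{0,\alpha}$-marginals if and only if $(p-1)(1-\alpha)<1$. Our proofs compare a solution with affine images of itself and make no use of convexity of the potentials.
\end{abstract}

\maketitle

\section{Introduction}

Let $\lambda,\mu$ be compactly supported, absolutely continuous probability measures on $\R^d$, and let $\Pi(\lambda,\mu)$ be the set of their couplings. This paper is concerned with the regularity of solutions to
\begin{equation}\label{problem}
\min_{\pi\in\Pi(\lambda,\mu)}\int|x-y|^2\dd\pi+\e^2\int h_p\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)\dd(\lambda\otimes\mu),\qquad h_p(z)=\frac{z^p-1}{p-1},\tag{ROT}
\end{equation}
where $p\in(1,\infty)$ and $\e>0$ is small. Write $p'=p/(p-1)$. The minimiser $\pi_\e$ is described by dual potentials $f_\e,g_\e$:
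\begin{equation}\label{eq:density}
\frac{\mathrm d\pi_\e}{\mathrm d(\lambda\otimes\mu)}=\Big(\frac{2\psi_\e}{p'\e^2}\Big)_+^{p'-1},\qquad \psi_\e(x,y)=\tfrac12\big(f_\e(x)+g_\e(y)-|x-y|^2\big).
\end{equation}
The role of the optimal map $T$ of the unregularised problem is played by
\begin{equation}\label{eq:Te}
T_\e(x)=\frac{\int_{\{\psi_\e(x,\cdot)>0\}}y\,\psi_\e(x,y)^{p'-2}\dd\mu(y)}{\int_{\{\psi_\e(x,\cdot)>0\}}\psi_\e(x,y)^{p'-2}\dd\mu(y)},
\end{equation}
which formally equals $x-\frac12\nabla f_\e(x)$. The regularisation acts at the length scale
\[
\ell=c(d,p)\,\e^{\frac2{d(p-1)+2}},
\]
with a constant that we fix in Section~\ref{sec:potentials}.

Gvalani and Koch \cite[Theorem 3]{GK} proved that $T_\e$ is locally Lipschitz, uniformly in $\e$, provided that $p\le2$, the marginals have nondegenerate $C^{0,\alpha}$-densities and $T$ is bi-$C^{1,\alpha}$. Their theorem also covers entropic regularisation. For $p\in(1,2]$, Gonz\'alez-Sanz, Gvalani and Koch \cite{GGK} added a lower bound on $\nabla T_\e$ and found the size of the sections of $\supp\pi_\e$. These estimates were extended up to the boundary by Cheng, Koch and Xiao \cite{CKX} and, for $p=2$ and smoother data, by Gonz\'alez-Sanz and Nutz \cite{GN1}. The latter authors also showed that $\nabla T_\e\to\nabla T$ in $L^\infty_{\rm loc}$ when $p=2$ \cite{GN2}.

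None of these uniform estimates goes beyond second derivatives of the potentials, or beyond $p=2$. For $p>2$ there are support bounds \cite{GK}, asymptotics of the cost \cite{CGN} and weak limits of the rescaled plans \cite{Yang}, but we know of no estimate on the potentials better than a Lipschitz bound. Two obstacles appear in this range. The weight in \eqref{eq:Te} is singular on the boundary of the support, so that it is not even clear that $T_\e$ is defined. Moreover, the proof that $|x|^2-f_\e$ is convex breaks down, as it rests on the convexity of $\sigma\mapsto\sigma_+^{p'-1}$. In \cite{GK} the potentials were not expected to be twice differentiable for $p>2$, and the range $p\le2$ was expected to be optimal.

Our main result determines the interior regularity for all $p>1$ and all orders of smoothness. For $t>0$ not an integer, $C^t$ denotes the H\"older space $C^{\lfloor t\rfloor,t-\lfloor t\rfloor}$.

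\begin{theorem}\label{thm:main}
Let $p\in(1,\infty)$ and $s\in(0,\infty)\setminus\N$. Assume that $T$ restricts to a $C^1$-diffeomorphism between open sets $U$ and $V$, on which $\lambda$ and $\mu$, respectively, have positive densities of class $C^s_{\rm loc}$. Let $\omega\Subset U$ be open and $t\in(1,s+p']\setminus\N$. Then there are $\e_0,C>0$ such that for all $\e\le\e_0$ the integrals in \eqref{eq:Te} converge on $\omega$, we have $T_\e=x-\frac12\nabla f_\e$ there, and
\begin{equation}\label{eq:main}
\|T_\e\|_{C^{t-1}(\omega)}\le C\big(1+\ell^{\,s+2-t}\big).
\end{equation}
In particular, the bound is uniform in $\e$ for $t\le s+\min(2,p')$. If $s+p'>2$, then in addition $C^{-1}\Id\le\nabla T_\e\le C\,\Id$ on $\omega$.
\end{theorem}

By symmetry, the same statement holds for $y-\frac12\nabla g_\e$ on $V$. For $p\le2$ the potentials gain two full derivatives on the densities, exactly as for the Monge--Amp\`ere equation. In the setting of \cite{GK} we obtain the following.

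\begin{corollary}\label{cor:lipschitz}
Let $T$, $U$, $V$ be as in Theorem~\ref{thm:main}, with positive densities of class $C^{0,\alpha}$, $\alpha\in(0,1]$. If
\begin{equation}\label{eq:range}
(p-1)(1-\alpha)<1,
\end{equation}
then for every $\omega\Subset U$ the maps $T_\e$ are bounded in $C^{1,\gamma}(\omega)$ for some $\gamma>0$, uniformly for small $\e$. If $\alpha<1$, one can take $\gamma=\min(\alpha,\alpha+p'-2)$.
\end{corollary}

Condition \eqref{eq:range} always allows some $p>2$, and for Lipschitz densities it allows every $p$. Since the hypothesis on $T$ is local, it can be supplied by the partial regularity theory for optimal transport \cite{FK,GO}.

\begin{corollary}\label{cor:convergence}
Under the assumptions of Theorem~\ref{thm:main}, $T_\e\to T$ in $C^{t-1}_{\rm loc}(U)$ for every $1<t<s+\min(2,p')$. For smooth densities the convergence holds in $C^\infty_{\rm loc}(U)$.

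Suppose that $\lambda,\mu$ are concentrated on bounded open sets $\Omega_0,\Omega_1$, on which their densities are H\"older continuous, of class $C^s_{\rm loc}$, and bounded above and away from $0$. Then these assumptions hold for an open set $U\subset\Omega_0$ with $|\Omega_0\setminus U|=0$.
\end{corollary}

A uniform bound cannot hold in general for $t>s+2$: for constant $\mu$ it would force $\lambda=\mu\det\nabla T$ to be of class $C^{t-2}$. The restriction $t\le s+p'$ is necessary even at fixed $\e$.

\begin{theorem}\label{thm:sharp}
Let $p\in(1,\infty)$, $s\in(0,\infty)\setminus\N$, and let $\lambda$ be the uniform probability density on $\overline B_1$. For every sufficiently small $\e$ there is a probability density $\mu$ on $\overline B_1$ with $\|\mu-\lambda\|_{C^s(\overline B_1)}\le\e$ such that, in every neighbourhood of the origin,
\begin{enumerate}
\item if $s+p'\notin\N$, then $f_\e\notin C^t$ for all $t>s+p'$;
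\item if $s+p'=2$, then $f_\e\notin C^{1,1}$.
\end{enumerate}
\end{theorem}

For $s=\alpha<1$ the map $T$ in these examples is bi-$C^{1,\alpha}$ on $\overline B_1$ by \cite[Theorem 1.1]{CLW}, so the marginals satisfy the hypotheses of \cite[Theorem 3]{GK}. Since \eqref{eq:range} is equivalent to $\alpha+p'>2$, it is the exact range of validity of the uniform Lipschitz estimate for small $\e$. We do not treat entropic regularisation, large $\e$, or regularity at the boundary.

As in \cite{GK}, and in the spirit of \cite{AL}, we argue separately above and below the scale $\ell$. Our tools in both regimes are different from those of \cite{GK}.

Above the scale $\ell$ we prove improvement of flatness by compactness, following the scheme of \cite{Caf,Savin}. Compactness comes from the doubling of variables of Ishii and Lions \cite{IL}, with a reflection coupling and a separate argument at distances of order $\ell$; a similar division is used for stochastic games in \cite{LP}. In our problem the coupling is realised by an exact affine symmetry. Expansions of higher order then follow from a pointwise Schauder estimate for a convolution operator.

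Below the scale $\ell$, the main point is to show that $\psi_\e$ crosses the level $0$ transversally. The elementary Lipschitz bound on the potentials just fails to give this. We improve it by sliding the solution along a family of dilations with a distant centre (Proposition~\ref{prop:gradient}). Given transversality, each of the two marginal equations improves the regularity by $p'-1$ derivatives, until the regularity of the densities is exhausted.

Section~\ref{sec:prelim} sets up a local version of the problem and studies a single marginal equation. Sections~\ref{sec:large} and~\ref{sec:small} contain the large-scale and the small-scale theory. Theorem~\ref{thm:main} and its corollaries are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We identify measures with their densities. Unless stated otherwise, the constants in $\lesssim$ and $\sim$ depend only on $d$, $p$ and the H\"older exponents involved. For $t=j+\alpha$ with an integer $j\ge0$ and $\alpha\in(0,1]$, we write $\|\cdot\|_{t;B}$ for the norm of $C^{j,\alpha}(B)$ and $[\cdot]_{\alpha;B}$ for the H\"older seminorm. Thus $\|\cdot\|_1$ is the Lipschitz norm. The supremum norm is $\|\cdot\|_0$. We set
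\[
m=p'-1,\quad \bar m=\min(m,1),\quad \psi_0(z)=\tfrac12(1-|z|^2),\quad\kappa(\sigma)=c_0\sigma_+^m,
\]
where $c_0$ is such that $\int\kappa(\psi_0)\dd z=1$, and $\kappa_\ell(\sigma)=\ell^{-d}\kappa(\sigma/\ell^2)$. With the convention $\kappa'=0$ on $(-\infty,0]$, let
\[
K=\kappa'(\psi_0)\Big/\int\kappa'(\psi_0)\dd z .
\]
This is a radial probability density supported in $\overline B_1$.

We write $\kappa[\sigma,\sigma']=(\kappa(\sigma)-\kappa(\sigma'))/(\sigma-\sigma')$, and $\kappa[\sigma,\sigma]=\kappa'(\sigma)$. For $\sigma$ and $\sigma'\ne0$ in a bounded set,
\begin{equation}\label{eq:quotient}
0\le\kappa[\sigma,\sigma']\le C(1+|\sigma'|^{m-1}).
\end{equation}
For $m\ge1$ this holds as $\kappa$ is locally Lipschitz. For $m<1$ it follows from $|\sigma_+^m-(\sigma')_+^m|\le|\sigma'|^{m-1}|\sigma-\sigma'|$.

\subsection{The potentials and their limit}\label{sec:potentials}
Define $\ell$ by $c_0\ell^{-d-2m}=(2/(p'\e^2))^m$, and put $u=\frac12(|x|^2-f_\e)$, $v=\frac12(|y|^2+\ell^2-g_\e)$. Then $\psi=\psi_\e$ is given by
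\begin{equation}\label{eq:psi}
\psi(x,y)=\tfrac12\ell^2+x\cdot y-u(x)-v(y),
\end{equation}
and the marginal constraints read
\begin{equation}\label{eq:system}
\int\kappa_\ell(\psi(x,y))\mu(y)\dd y=1,\qquad\int\kappa_\ell(\psi(x,y))\lambda(x)\dd x=1 .
\end{equation}
We use the following standard facts, see \cite[Appendix A]{GK} and \cite[Lemma 2.2]{Yang}. Potentials satisfying \eqref{eq:density} exist and can be chosen so that \eqref{eq:system} holds at every $x\in\supp\lambda$ and every $y\in\supp\mu$. They are then Lipschitz, with a constant depending only on a ball containing the supports. If $\supp\lambda$ is connected, they are unique up to opposite additive constants.

\begin{lemma}\label{lem:limit}
In the setting of Theorem~\ref{thm:main}, let $B\Subset U$ be a ball with centre $x_0$ and normalise $u(x_0)=0$. Define $u_0,v_0$ by $u_0(x_0)=0$, $\nabla u_0=T$ and $v_0(T(x))=x\cdot T(x)-u_0(x)$. As $\e\to0$, we have $u\to u_0$ uniformly on $B$ and $v\to v_0$ uniformly on $T(B)$. Uniformly over pairs with $\psi(x,y)>0$, we have $y-T(x)\to0$ if $x\in B$, and $x-T^{-1}(y)\to0$ if $y\in T(B)$.

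The same is true if in \eqref{problem} we replace $\mu$ by probability measures $\mu_\e$ with $\mathrm d\mu_\e/\mathrm d\mu\to1$ uniformly.
\end{lemma}

\begin{proof}
The potentials are equi-Lipschitz and, by \eqref{eq:system}, bounded. Along a subsequence, $(u,v,\psi)\to(u_*,v_*,\psi_*)$ uniformly and $\pi_\e\rightharpoonup\pi_*\in\Pi(\lambda,\mu)$. We have $\psi_*\le0$ on $\supp\lambda\times\supp\mu$, since otherwise the mass of $\pi_\e$ would diverge. Also $\psi_*\ge0$ on $\supp\pi_*$. Hence $\pi_*$ is the optimal plan, and its support contains the graph of $T|_U$.

So $u_*$ has a supporting plane of slope $T(x)$ at every $x\in U$. As $T$ is continuous, $u_*\in C^1(U)$ and $\nabla u_*=T$. Consequently $\psi_*(x,y)=0$ with $x\in U$ forces $y=T(x)$. The same argument applies to $v_*$ on $V$, and all claims follow by compactness.
\end{proof}

\subsection{Local solutions and affine changes of coordinates}\label{sec:affine}
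A \emph{local solution} consists of $\ell\in(0,1]$ and $u,v,\lambda,\mu\in C(\overline B_1)$, with $\lambda,\mu>0$, such that \eqref{eq:system} holds for $x\in B_{1/2}$ and $y\in B_{1/2}$, respectively, the integrals being taken over $B_1$. We always write
\[
a=u-\tfrac12|x|^2,\quad b=v-\tfrac12|y|^2,\quad\text{so that}\quad\psi=\tfrac12(\ell^2-|x-y|^2)-a(x)-b(y).
\]
From now on $s\in(0,\infty)\setminus\N$ is fixed and $\beta=\frac12\min(s,1)$. A local solution is \emph{$\delta$-flat} if
\[
\|a\|_0+\|b\|_0+\|\lambda-1\|_s+\|\mu-1\|_s+\ell\le\delta\qquad\text{on }B_1.
\]
It is \emph{$\delta$-centred} if moreover $\lambda(0)=\mu(0)=1$ and $|a(x)|+|b(x)|\le\delta(|x|+\ell)^{2+\beta}$ on $B_1$.

\begin{lemma}\label{lem:lipschitz}
Consider a local solution with $\|a\|_0+\|b\|_0\le\delta$, and let $\rho=(\ell^2+2\delta)^{1/2}$. Then $\psi(x,y)>0$ implies $|x-y|<\rho$, and $a,b$ are $\rho$-Lipschitz on $B_{1/2}$.
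\end{lemma}

\begin{proof}
The first claim is immediate. By \eqref{eq:system} at $x$ and $x'$, the function
\[
\psi(x',y)-\psi(x,y)=(x'-x)\cdot(y-x')+\tfrac12|x'-x|^2-a(x')+a(x)
\]
cannot be negative on all of $\{\psi(x',\cdot)>0\}$. Hence $a(x')-a(x)\le\rho|x'-x|+\frac12|x'-x|^2$. Subdividing the segment from $x$ to $x'$ removes the last term.
\end{proof}

Let $x_0,y_0\in\R^d$, $c\in\R$, $A\in GL(d)$ and $k,r>0$. The \emph{rescaling} with parameters $(x_0,y_0,c,A,k,r)$ is defined by
\begin{gather*}
\tilde u(x)=r^{-2}\big(u(x_0+rAx)-c-ry_0\cdot Ax\big),\qquad\tilde\ell=k^{\frac1{d+2m}}\ell/r,\\
\tilde v(y)=r^{-2}\big(v(y_0+rA^{-\top}y)+c-x_0\cdot(y_0+rA^{-\top}y)\big)+\tfrac12(\tilde\ell^2-r^{-2}\ell^2),\\
\tilde\lambda(x)=k|\det A|\,\lambda(x_0+rAx),\qquad\tilde\mu(y)=k|\det A|^{-1}\mu(y_0+rA^{-\top}y).
\end{gather*}
Then $\tilde\psi(x,y)=r^{-2}\psi(x_0+rAx,y_0+rA^{-\top}y)$ and $\kappa_{\tilde\ell}(\tilde\psi)=k^{-1}r^d\kappa_\ell(\psi)$, so \eqref{eq:system} is preserved. A composition of rescalings is a rescaling. If $|x_0|\le\frac14$, $r\le\frac18$, and $|A-\Id|$, $|k-1|$ and $(\rho+|x_0-y_0|)/r$ are small, then by Lemma~\ref{lem:lipschitz} a local solution is mapped to a local solution.

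\subsection{The marginal equation at unit scale}\label{sec:transform}
Let $a$ and $\lambda>0$ be continuous on $\overline B_2(y)$. We denote by $\cT[a,\lambda](y)$ the unique number $b$ for which
\[
\int_{B_2(y)}\kappa\big(\psi_0(x-y)-a(x)-b\big)\lambda(x)\dd x=1 .
\]
The transform $\cT$ commutes with translations, and $\cT[0,1]=0$.

\begin{lemma}\label{lem:transform}
There is $\delta_1=\delta_1(d,p)>0$ with the following property. Let $a$, $\bar a$, $\lambda-1$, $\bar\lambda-1$ be continuous and bounded by $\delta\le\delta_1$ on $\overline B_3$. Let $b=\cT[a,\lambda]$ and $\bar b=\cT[\bar a,\bar\lambda]$. With norms taken over $B_1$ on the left and over $B_3$ on the right, we have:
\begin{enumerate}
\item $\|b-\bar b\|_0\lesssim\|a-\bar a\|_0+\|\lambda-\bar\lambda\|_0$.
\item If $\|\bar a\|_1\le\delta$, then $\|b-\bar b+K*(a-\bar a)\|_0\lesssim\delta^{\bar m/2}\|a-\bar a\|_0+\|\lambda-\bar\lambda\|_0$.
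\item If moreover $\bar a,\bar\lambda$ are smooth, jointly in $x$ and in any additional parameters, then so is $\bar b$. Each derivative of $\bar b$ is bounded in terms of finitely many derivatives of $\bar a,\bar\lambda$.
\item If in addition $\|a\|_1\le\delta$, then for $t\ge0$ and $t'\in(0,t+m]\setminus\N$,
\[
\|b-\bar b\|_{1+t'}\le C\big(\|a-\bar a\|_{1+t}+\|\lambda-\bar\lambda\|_t\big).
\]
Here $C$ depends on $d,p,t,t'$ and on bounds for $\|a\|_{1+t}$, $\|\lambda\|_t$ and finitely many derivatives of $\bar a,\bar\lambda$. The measure $\kappa'(\psi_0(x-y)-a(x)-b(y))\lambda(x)\dd x$ is finite and has barycentre $y+\nabla b(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1. Proof of (i) and (ii)}
For $\delta_1$ small, the defining integral is larger than $1$ at $b=-\frac18$ and smaller than $1$ at $b=\frac18$. In between it decreases at a rate bounded below, because of the contribution of $B_{1/2}(y)$. This gives the Lipschitz dependence on $\lambda$. The dependence on $a$ is $1$-Lipschitz, because $\cT$ reverses order and $\cT[a+c,\lambda]=\cT[a,\lambda]-c$. This proves (i).

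For (ii) we may therefore assume $\lambda=\bar\lambda$. Fix $y$, let $\psi,\bar\psi$ be the arguments of $\kappa$ in the two equations, and set $W=\kappa[\psi,\bar\psi]$. Subtracting the equations gives
\[
\int_{B_2(y)}W\lambda\,\big(a-\bar a+b(y)-\bar b(y)\big)\dd x=0 .
\]
It suffices to show $\|W-\kappa'(\psi_0)\|_{L^1}\lesssim\delta^{\bar m/2}$, where $\psi_0=\psi_0(\cdot-y)$. Both $\psi$ and $\bar\psi$ are within $C\delta$ of $\psi_0$. On $\{|\psi_0|\ge\sqrt\delta\}$ we thus have $|W-\kappa'(\psi_0)|\lesssim\delta|\psi_0|^{m-2}\le\sqrt\delta\,|\psi_0|^{m-1}$, and $|\psi_0|^{m-1}$ is integrable. On the remaining annulus, $|\bar\psi|\lesssim\sqrt\delta$ and the radial derivative of $\bar\psi$ is at most $-\frac12$. By \eqref{eq:quotient}, the integrals of $W$ and of $\kappa'(\psi_0)$ over this annulus are $\lesssim\delta^{\bar m/2}$.

\step{2. Reduction to one dimension}
By translation and covering, we only need to prove (iii) and (iv) for $|y|<\frac1{20}$. For $|y|,|\tau|<\frac1{20}$ set
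\[
\Phi(x)=\psi_0(x)-a(x)+x\cdot y-\tau,\qquad F(y,\tau)=\int_{B_2}\kappa(\Phi)\lambda\dd x .
\]
Then $\tau(y)=b(y)+\frac12|y|^2$ solves $F(y,\tau(y))=1$. Barred quantities are defined in the same way from $\bar a,\bar\lambda$. Let $N=\|a-\bar a\|_{1+t}+\|\lambda-\bar\lambda\|_t$. We claim that
\begin{equation}\label{eq:F}
\bar F\text{ is smooth in the sense of (iii), and}\quad\|F-\bar F\|_{1+t'}\le CN .
\end{equation}

Fix $\chi\in C_c^\infty(\{\frac14<|x|<2\})$ equal to $1$ on $\{\frac12\le|x|\le\frac32\}$. We have $\Phi\ge\frac14$ on $B_{1/2}$ and $\Phi<0$ outside $B_{3/2}$. So the part of $F$ with weight $1-\chi$ is smooth in $(y,\tau)$, and it satisfies \eqref{eq:F} by differentiation under the integral.

For $\theta\in\mathbb S^{d-1}$, the function $\phi(r)=\Phi(r\theta)$ satisfies $\phi'\le-\frac18$ on $(\frac14,2)$. For a multi-index $\nu$, the push-forward of $x^\nu\chi\lambda\dd x$ under $\Phi$ therefore has the density
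\[
\varrho_\nu=\int_{\mathbb S^{d-1}}Z_\theta\dd\theta,\qquad Z_\theta(\phi(r))=\frac{r^{d-1}(x^\nu\chi\lambda)(r\theta)}{|\phi'(r)|},
\]
where $Z_\theta$ is extended by zero. The function $\bar Z_\theta$ is smooth in all variables and parameters. Hence so is $\int\kappa\bar\varrho_0\dd\sigma$, which proves the first claim in \eqref{eq:F}. For $\delta_1$ small, the supports of $Z_\theta$ and $\bar Z_\theta$ are compactly contained in the range of $\phi$. We write
\[
(Z_\theta-\bar Z_\theta)\circ\phi=(Z_\theta\circ\phi-\bar Z_\theta\circ\bar\phi)+(\bar Z_\theta\circ\bar\phi-\bar Z_\theta\circ\phi).
\]
Both terms have $\|\cdot\|_t$-norm at most $CN$: the first by its explicit form, the second since $\bar Z_\theta$ is smooth. Composing with $\phi^{-1}$, we obtain, uniformly in $(y,\tau)$,
\begin{equation}\label{eq:push}
\|\varrho_\nu-\bar\varrho_\nu\|_{t;\R}\le C_\nu N .
\end{equation}

\step{3. The gain of derivatives}
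Since $\Phi,\bar\Phi\le1$, we may cut $\kappa$ off smoothly on $(1,\infty)$. Its differences of order larger than $1+m$ and step $h$ are then $O(|h|^{1+m})$ in $L^1$, that is, $\kappa\in B^{1+m}_{1,\infty}(\R)$. Its Littlewood--Paley decomposition $\kappa=\sum_{j\ge0}\kappa^j$ thus satisfies $\|\partial^n\kappa^j\|_{L^1}\le C_n2^{j(n-1-m)}$.

Let $F_j=\int\kappa^j(\Phi)\chi\lambda\dd x$. As $\Phi$ is affine in $(y,\tau)$, every derivative of $F_j$ of order $n$ has the form $\pm\int\varrho_\nu\,\partial^n\kappa^j\dd\sigma$ with $|\nu|\le n$. For $j\ge1$, only frequencies of size $\sim2^j$ of $\varrho_\nu$ contribute. So \eqref{eq:push} gives
\[
|\nabla^n(F_j-\bar F_j)|\le C_nN\,2^{j(n-1-m-t)}\qquad\text{for all }n,j\ge0.
\]
As $t'\le t+m$ is not an integer, summation over $j$ proves \eqref{eq:F}. Since $\sum_j\partial\kappa^j$ converges in $L^1$ and the $\varrho_\nu$ are bounded, we also find that
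\[
\partial_\tau F=-\int_{B_2}\kappa'(\Phi)\lambda\dd x,\qquad\nabla_yF=\int_{B_2}x\,\kappa'(\Phi)\lambda\dd x,
\]
with convergent integrals.

Finally, $-\partial_\tau F\gtrsim1$ and $-\partial_\tau\bar F\gtrsim1$. The implicit function theorem yields (iii), the barycentre formula, and $\|\tau\|_{1+t'}\le C$. The estimate in (iv) now follows from \eqref{eq:F} and
\[
(\tau-\bar\tau)\int_0^1\partial_\tau\bar F\big(y,\bar\tau+\xi(\tau-\bar\tau)\big)\dd\xi=(\bar F-F)(y,\tau(y)).\qedhere
\]
\end{proof}

We will pass from \eqref{eq:system} to $\cT$ as follows. Suppose that $\ell=1$ and that \eqref{eq:system} holds for $x,y\in B_R$, with domains of integration containing $B_{2R+3}$. Assume
\begin{equation}\label{eq:growth}
|a(z)|,|b(z)|\le\delta_1(1+|z|^2)\ \text{ on these domains},\qquad|a|,|b|\le\delta_1\ \text{ on }B_{2R+3}.
\end{equation}
If $\psi(x,y)>0$, the first condition gives $|y|\le2|x|+3$ and $|x|\le2|y|+3$, as $\delta_1$ is small. If one of the two points lies in $B_R$, the second condition then gives $|x-y|<2$. Hence
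\begin{equation}\label{eq:Tform}
b=\cT[a,\lambda],\qquad a=\cT[b,\mu]
\end{equation}
on $B_R$. In particular, the function
\[
\cS[a,\lambda,\mu]=\cT\big[\cT[a,\lambda],\mu\big]-a
\]
vanishes on $B_{R-2}$.

\section{Large-scale regularity}\label{sec:large}

In this section we show that flat solutions have polynomial expansions of order $s+2$ down to the scale $\ell$.

\subsection{Expansions of second order}

\begin{proposition}\label{prop:centre}
Let $\delta$ be sufficiently small. For every $\delta$-flat local solution and every $x_0\in B_{1/4}$, there is a rescaling $(x_0,y_0,c,A,k,\frac1{16})$ with
\[
|y_0-x_0|+\big|c-\tfrac12|x_0|^2\big|+|A-\Id|+|k-1|\lesssim\delta
\]
which produces a $C\delta$-centred local solution.
\end{proposition}

The main ingredient is a harmonic approximation result, in which no relation between $\delta$ and $\ell$ is assumed.

\begin{lemma}\label{lem:harmonic}
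Consider a sequence of local solutions and of positive numbers $\delta\to0$ such that
\[
\ell\to0,\qquad\|a\|_0+\|b\|_0\le\delta,\qquad\|\lambda-1\|_0+\|\mu-1\|_0=o(\delta).
\]
Then, along a subsequence, $a/\delta\to\varphi$ and $b/\delta\to-\varphi$ uniformly on $\overline B_{1/8}$, where $\varphi$ is harmonic in $B_{1/8}$.
\end{lemma}

\begin{proof}
For a function $\Psi(x,y)$, we call $\int\kappa_\ell(\Psi(x,y))\dd y$ the mass of the row $x$, and $\int\kappa_\ell(\Psi(x,y))\dd x$ the mass of the column $y$. The rows and columns of $\psi$ indexed by $B_{1/2}$ have mass $1+o(\delta)$. Let $\rho\to0$ be as in Lemma~\ref{lem:lipschitz}.

\step{1. Doubling of variables}
Let $N=200$ and $\Lambda=16dN$. For $\bar x\in\overline B_{1/8}$ put
\[
\phi(x,x')=\Lambda|x-x'|^{1/2}+N|x-\bar x|^2+N|x'-\bar x|^2 .
\]
We claim that, uniformly in $\bar x$,
\begin{equation}\label{eq:doubling}
\max_{x,x'\in\overline B_1}\big(a(x)-a(x')-\delta\phi(x,x')\big)\le o(\delta).
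\end{equation}
Suppose that, along a subsequence and for some choice of $\bar x$, the maximum is at least $c_1\delta$ with $c_1>0$. Let $(x,x')$ attain it. Then $x,x'\in B_{1/4}$ and $\vartheta=|x-x'|\in(0,1)$. Lemma~\ref{lem:lipschitz} gives $c_1\delta\le(\ell+\sqrt{2\delta})\vartheta$. Allowing constants to depend on $c_1$, we deduce
\begin{equation}\label{eq:deltatheta}
\delta\lesssim\ell\vartheta+\vartheta^2 .
\end{equation}
We may assume that $\vartheta/\ell$ either tends to infinity or stays bounded.

\step{2. The case $\vartheta/\ell\to\infty$}
Set $\nu=\Lambda\delta\vartheta^{-3/2}$. Then $\nu\ge\Lambda\delta$, and $\nu\lesssim\delta^{1/4}\to0$ by \eqref{eq:deltatheta}. Let $e=(x-x')/\vartheta$ and
\[
q=x+\delta\nabla_x\phi(x,x')=x+o(1),\qquad q'=x'-\delta\nabla_{x'}\phi(x,x')=x'+o(1).
\]
Define $\Theta(z)=u(x+z)-u(x)-q\cdot z$ and $\Theta'(z)=u(x'+z)-u(x')-q'\cdot z$. With $\zeta=z-z'$, maximality says that
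\begin{multline}\label{eq:maximal}
\Theta(z)-\Theta'(z')\le\tfrac12|z|^2-\tfrac12|z'|^2+N\delta(|z|^2+|z'|^2)\\
+\Lambda\delta\big(|\vartheta e+\zeta|^{1/2}-\vartheta^{1/2}-\tfrac12\vartheta^{-1/2}e\cdot\zeta\big).
\end{multline}
The last term is at most $\frac\nu4|\zeta|^2$, by concavity of the fourth root. Taking $z'=0$ or $z=0$, we see that eventually
\begin{equation}\label{eq:onesided}
\Theta(z)\le|z|^2,\qquad\Theta'(z)\ge\tfrac13|z|^2
\end{equation}
wherever these functions are defined.

Consider the slightly distorted reflection
\[
A=(\Id-2e\otimes e)\Big(\Id+\frac\nu{4d}\Id-\frac\nu2e\otimes e\Big),\qquad|\det A|=1-\frac\nu4+o(\nu).
\]
Insert $z'=Az$ in \eqref{eq:maximal}, where $|z|\le L\ell=o(\vartheta)$ for a fixed $L$. Then $\zeta=2(e\cdot z)e+O(\nu|z|)$, and by Taylor's formula the last term equals $-\frac\nu2(e\cdot z)^2+o(\nu)|z|^2$. Moreover,
\[
\tfrac12|z|^2-\tfrac12|Az|^2\le\tfrac\nu2(e\cdot z)^2-\tfrac\nu{4d}|z|^2,\qquad N\delta(|z|^2+|Az|^2)\le\big(\tfrac\nu{8d}+o(\nu)\big)|z|^2 .
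\]
Hence, for every fixed $L$, eventually
\begin{equation}\label{eq:touch}
\Theta(z)\le\Theta'(Az)\qquad\text{for }|z|\le L\ell .
\end{equation}

We now compare
\begin{align*}
\Psi(z,w)&=\psi(x+z,q+w)=\Psi(0,w)+z\cdot w-\Theta(z),\\
\Psi'(z,w)&=\psi(x'+Az,q'+A^{-\top}w)=\Psi'(0,w)+z\cdot w-\Theta'(Az).
\end{align*}
Near the origin, the rows and columns of $\Psi$ have mass $1+o(\nu)$. The rows of $\Psi'$ have mass $1-\frac\nu4+o(\nu)$, and its columns have mass $1+\frac\nu4+o(\nu)$. Comparing the rows $z=0$, we find $w$ with
\[
\Psi(0,w)>\max(\Psi'(0,w),0).
\]
By Lemma~\ref{lem:lipschitz}, $w=o(1)$. By \eqref{eq:onesided}, $\Psi(z,w)\ge\Psi(0,w)+\frac14|w|^2-\ell^2$ for $z\in B_\ell(w/2)$. As the column $w$ has mass at most $2$, it follows that $\Psi(0,w)+\frac14|w|^2\lesssim\ell^2$. Using \eqref{eq:onesided} again,
\[
\Psi'(z,w)\le C\ell^2+C\ell|z|-\tfrac14|z|^2 .
\]
So $\Psi'(z,w)$ can be positive only for $|z|\lesssim\ell$, and there $\Psi'(z,w)\le\Psi(z,w)$ by \eqref{eq:touch}. Thus the column $w$ of $\Psi'$ has no more mass than that of $\Psi$, a contradiction.

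\step{3. The case $\vartheta\le L\ell$}
In this step constants may depend on $L$. By \eqref{eq:deltatheta}, $\delta\lesssim\ell^2$ and $\rho\lesssim\ell$. We write the difference of two marginal equations as an averaging identity, a device also used in \cite{GN2}. Let
\[
W(\xi,y)=\ell^{-d}\kappa\big[\ell^{-2}\psi(\xi,y),\psi_0((\xi-y)/\ell)\big]\ge0 .
\]
This kernel vanishes for $|\xi-y|\ge\rho$ and is $\gtrsim\ell^{-d}$ for $|\xi-y|\le\ell/2$. By \eqref{eq:quotient}, its integral in either variable is $\sim1$. Comparing the masses of $\psi$ with $\int\kappa(\psi_0)=1$, we obtain on $B_{1/2}$
\[
\int W(\xi,y)(a(\xi)+b(y))\dd y=o(\delta),\qquad\int W(\xi,y)(a(\xi)+b(y))\dd\xi=o(\delta).
\]
Eliminating $b$ gives $a=\mathsf Ma+o(\delta)$ on $B_{1/3}$. Here $\mathsf M$ is a Markov kernel of range $2\rho$ whose density is $\gtrsim\ell^{-d}$ at distances at most $\ell/2$.

For a fixed $j=j(L)$, the probability measures $\mathsf M^j(x,\cdot)$ and $\mathsf M^j(x',\cdot)$ are therefore supported in a ball $B_{C\ell}(x)$ and have a common part of mass $c_2\gtrsim1$. Consequently
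\[
a(x)-a(x')\le(1-c_2)\operatorname*{osc}_{B_{C\ell}(x)}a+o(\delta).
\]
By the maximality of $(x,x')$ and the uniform continuity of $\phi$, this oscillation is at most $a(x)-a(x')+o(\delta)$. So $a(x)-a(x')\le o(\delta)$, again a contradiction. This proves \eqref{eq:doubling}.

\step{4. Identification of the limit}
Taking one of the two points in \eqref{eq:doubling} equal to $\bar x$, we get
\[
|a(x)-a(\bar x)|\le\delta\big(C|x-\bar x|^{1/2}+o(1)\big)\qquad\text{for }x\in B_1,\ \bar x\in\overline B_{1/8}.
\]
The same holds for $b$. Hence, along a subsequence, $a/\delta$ and $b/\delta$ converge uniformly on $\overline B_{1/8}$ to continuous functions $\varphi$ and $\tilde\varphi$. If $(\varphi+\tilde\varphi)(x)>c>0$, then eventually $a(x)+b(y)\ge c\delta$ on $B_\rho(x)$, and the row $x$ has mass at most $(1-c\delta)^m$. If $(\varphi+\tilde\varphi)(x)<-c$, it has mass at least $(1+c\delta)^m$. Both are impossible, so $\tilde\varphi=-\varphi$.

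By symmetry, it remains to show that $\varphi$ is subharmonic. Otherwise there is a quadratic polynomial $Q$ with $\Delta Q<0$ such that $\varphi-Q$ has a strict local maximum in $B_{1/8}$. Then $a-\delta Q$ attains its maximum over a fixed ball at points $x$ converging to the centre. Define $\Theta$ and $\Psi$ as in Step 2, with $q=x+\delta\nabla Q(x)$, and let $A=(\Id+\delta\nabla^2Q)^{1/2}$. Then $\Theta(z)\le\frac12|Az|^2$ on a fixed ball, and $\det A\le1-c\delta$ for some $c>0$. The function
\[
\Psi'(z,w)=\tfrac12\big(\ell^2-|Az-A^{-1}w|^2\big)=\Psi'(0,w)+z\cdot w-\tfrac12|Az|^2
\]
has rows of mass $\det A$ and columns of mass $1/\det A$. As before, there is $w=o(1)$ with $\Psi(0,w)>\Psi'(0,w)$. Then $\Psi'(\cdot,w)\le\Psi(\cdot,w)$ wherever $\Psi'(\cdot,w)>0$, which contradicts the values of the column masses.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centre}]
\step{1. One-step improvement}
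Write $E=\|a\|_0+\|b\|_0$ and $D=[\lambda]_{2\beta}+[\mu]_{2\beta}$, both over $B_1$. We claim that there are $\theta,\eta\in(0,\frac1{16})$ with the following property. If a local solution satisfies
\[
\lambda(0)=\mu(0)=1,\qquad E\le\delta\le\eta,\qquad D\le\eta\delta,\qquad\ell\le\eta,
\]
then some rescaling $(0,y_0,c,A,k,\theta)$ with $|y_0|+|c|+|A-\Id|+|k-1|\le C(d)\delta$ produces a local solution with
\[
\tilde\lambda(0)=\tilde\mu(0)=1,\qquad\tilde E\le\theta^\beta\delta,\qquad\tilde D\le\theta^\beta D .
\]

If this fails for a given $\theta$ and a sequence $\eta\to0$, then Lemma~\ref{lem:harmonic} applies and $|\varphi|\le1$. Choose
\[
c=\delta\varphi(0),\qquad y_0=\delta\nabla\varphi(0),\qquad A=\tau\exp\big(-\tfrac\delta2\nabla^2\varphi(0)\big).
\]
Since $\varphi$ is harmonic, $\det A=\tau^d$. The conditions $\tilde\lambda(0)=\tilde\mu(0)=1$ read $k\tau^d=1=k\tau^{-d}\mu(y_0)$, and they determine $k,\tau=1+o(\delta)$. Insert the Taylor expansion of $\varphi$ in the formulas for $\tilde u$ and $\tilde v$. Its terms of degree at most two cancel, and we are left with $\tilde E\le C(d)\theta\delta+o(\delta)$. Also $\tilde D\le(1+o(1))\theta^{2\beta}D$. For $\theta$ small this is a contradiction.

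\step{2. Iteration}
First apply the rescaling $(x_0,x_0,\frac12|x_0|^2,\tau\Id,k,\frac18)$, with $\tau,k=1+O(\delta)$ chosen so that both densities equal $1$ at the origin. The result satisfies the hypotheses of Step 1 with $C\delta/\eta$ in place of $\delta$. We iterate Step 1 until the length parameter exceeds $\eta$. This happens after $J$ steps, where $\theta^J\sim\ell$.

Let $(0,y_j,c_j,A_j,k_j,\theta^j)$ be the composition of the first $j$ steps. It produces a solution with $E\lesssim\delta\theta^{j\beta}$, and summing geometric series gives
\[
\theta^{-2j}|c_J-c_j|+\theta^{-j}|y_J-y_j|+|A_J-A_j|+|k_J-k_j|\lesssim\delta\theta^{j\beta}\qquad(0\le j\le J).
\]
Hence the rescaling $(0,y_J,c_J,A_J,k_J,\frac12\theta^j)$ also has $E\lesssim\delta\theta^{j\beta}$. It differs from the one with $j=0$ by a pure dilation. The latter therefore satisfies $|a|+|b|\lesssim\delta\theta^{j(2+\beta)}$ on $B_{\theta^j}$ for all $j\le J$, and so it is $C\delta$-centred.
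\end{proof}

\subsection{Expansions of higher order}
We use a truncated version of the pointwise classes of Calder\'on and Zygmund \cite{CZ}. We write $w\in\sP^t(x_0)$ if there is a polynomial $P$ of degree at most $t$, with bounded coefficients, such that
\[
|w(x)-P(x)|\lesssim(|x-x_0|+\ell)^t
\]
in a ball around $x_0$. The radius of the ball and all bounds are required to be independent of $\ell$ and of the solution under consideration. If $|w|\lesssim1$, the inequality extends to the whole domain of $w$.

\begin{proposition}\label{prop:higher}
If $\delta$ is sufficiently small, every $\delta$-flat local solution satisfies $u\in\sP^{s+2}(x_0)$ for all $x_0\in B_{1/4}$.
\end{proposition}

We first treat the linearised equation. Let $J=K*K$. For a function or measure on $\R^d$, a subscript $\ell$ denotes its mass-preserving dilation by $\ell$. Set
\[
L_\ell w=\ell^{-2}(J_\ell*w-w).
\]
This operator annihilates affine functions. It maps polynomials to polynomials, with bounds independent of $\ell\le1$.

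\begin{lemma}\label{lem:linear}
Let $t\in(0,\infty)\setminus\N$ and $|w|\lesssim1$ on $\R^d$. If $L_\ell w\in\sP^t(0)$, then $w\in\sP^{t+2}(0)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the fundamental solution of $\Delta$ and $G=\Gamma*J-\Gamma$. As $J$ is radial, $G$ is an integrable function supported in $\overline B_2$. The bounded function $W=G_\ell*w$ solves $\Delta W=L_\ell w$.

We use the classical pointwise Schauder estimate, see \cite{CZ,Han}: if a bounded function has Laplacian $O(|x|^t)$ in a ball around $0$, and $t\notin\N$, then it differs from a polynomial of degree at most $t+2$ by $O(|x|^{t+2})$, with corresponding bounds. Write $L_\ell w=Q+g$ near $0$, with $Q$ a polynomial and $|g|\lesssim(|x|+\ell)^t$. The gradient of $W_1=\Gamma*(g1_{B_\ell})$ is $O(\ell^{t+1})$, so $W_1\in\sP^{t+2}(0)$. Subtract from $W$ the function $W_1$ and a polynomial with Laplacian $Q$. The quoted estimate applies to the remainder, and we conclude that $W\in\sP^{t+2}(0)$. The bounded function $\ell^2L_\ell w$ also belongs to $\sP^{t+2}(0)$.

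It remains to recover $w$ from these two functions. The Fourier transform $\hat G=(1-\hat J)/|\xi|^2$ is smooth and positive on $\R^d$. Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ near the origin, and define
\[
\hat M=\frac\chi{\hat G},\qquad\hat M'=\frac{1-\chi}{1-\hat J}=(1-\chi)\sum_{j<n}\hat J^j+\frac{(1-\chi)\hat J^n}{1-\hat J}.
\]
Then $M$ is a Schwartz function. All derivatives of $\hat J$ are bounded, and $|\hat J(\xi)|\lesssim|\xi|^{-2\bar m}$ because $\|K(\cdot+h)-K\|_{L^1}\lesssim|h|^{\bar m}$. For $n$ large, the last fraction thus has integrable derivatives up to any prescribed order. So $M'$ is a finite measure with finite absolute moments of all orders. From $\hat M\hat G+\hat M'(1-\hat J)=1$ we get
\[
w=M_\ell*W-M'_\ell*(\ell^2L_\ell w).
\]
By the moment bounds, convolution with $M_\ell$ or $M'_\ell$ preserves both the class of polynomials of degree at most $t+2$ with bounded coefficients and the bound $O((|x|+\ell)^{t+2})$ on $\R^d$.
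\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:higher}]
Let $(H_t)$ be the statement of the proposition with $\sP^{t+2}$ in place of $\sP^{s+2}$. Proposition~\ref{prop:centre} gives $(H_\beta)$. It suffices to show that $(H_t)$, for $t\in[\beta,s]$, implies $(H_{t'})$ for every non-integer $t'$ with $0<t'\le\min(s,t+\beta\bar m/2)$. By Proposition~\ref{prop:centre}, after reducing $\delta$, we only need to prove this at $x_0=0$ for a $\delta$-centred solution.

Let $P_x$ be the polynomial provided by $(H_t)$ at $x$, and let $P=P_0$. By the equivalence of norms on polynomials, for $x,x'\in B_{1/4}$ and $\varrho=|x-x'|+\ell$,
\begin{equation}\label{eq:consistent}
|\nabla^j(P_x-P_{x'})|\lesssim\varrho^{t+2-j}\qquad\text{on }B_{10\varrho}(x).
\end{equation}
From now on $\varrho=|x|+\ell$. Since the solution is centred, we similarly have
\begin{equation}\label{eq:Pflat}
|\nabla^j(P-\tfrac12|\cdot|^2)|\lesssim\varrho^{2+\beta-j}\qquad\text{on }B_{10\varrho}.
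\end{equation}

\step{1. A smooth reference}
Let $P_\lambda,P_\mu$ be the Taylor polynomials of $\lambda,\mu$ of degree $\lfloor s\rfloor$ at the origin. For $z\in B_6$ put
\begin{gather*}
\bar a^x(z)=\ell^{-2}\big(P(x+\ell z)-P(x)-\ell\nabla P(x)\cdot z\big)-\tfrac12|z|^2,\\
\bar\lambda^x(z)=P_\lambda(x+\ell z),\qquad\bar\mu^x(z)=P_\mu(\nabla P(x)+\ell z).
\end{gather*}
These are polynomials in $(x,z)$ whose coefficients are bounded independently of $\ell$. By \eqref{eq:Pflat},
\[
\|\bar a^x\|_1+\|\bar\lambda^x-1\|_0+\|\bar\mu^x-1\|_0\lesssim\varrho^\beta .
\]
We restrict to $|x|\le r_0$, with $r_0$ small and fixed. Lemma~\ref{lem:transform}(iv), with exponent $0$ and the reference pair $(0,1)$, shows that $\|\cT[\bar a^x,\bar\lambda^x]\|_{1;B_3}\lesssim\varrho^\beta$ as well. By Lemma~\ref{lem:transform}(iii), applied twice, all derivatives of
\begin{equation}\label{eq:Sigma}
\Sigma(x)=\cS[\bar a^x,\bar\lambda^x,\bar\mu^x](0)
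\end{equation}
are bounded on $B_{r_0}$, independently of $\ell$.

\step{2. Linearisation}
Let $(a^x,b^x,\lambda^x,\mu^x)$ be obtained from our solution by the rescaling $(x,\nabla P_x(x),u(x),\Id,1,\ell)$. Let $y_0,c$ be given by Proposition~\ref{prop:centre} at the point $x$. Comparing the two expansions of $u$ on $B_\ell(x)$, we find $|\nabla P_x(x)-y_0|\lesssim\ell^{1+\beta}$ and $|u(x)-c|\lesssim\ell^{2+\beta}$. That proposition, together with flatness for $\ell|z|\gtrsim1$, therefore gives
\[
|a^x(z)|,\,|b^x(z)|\lesssim(\delta+\ell^\beta)(1+|z|^2).
\]
For $\delta$ small, \eqref{eq:growth} holds with $R=3$. Hence $\cS[a^x,\lambda^x,\mu^x](0)=0$.

The difference $a^x-\bar a^x$ equals $\ell^{-2}(u-P)(x+\ell\,\cdot)$ up to an affine function. Writing $u-P=(u-P_x)+(P_x-P)$ and using \eqref{eq:consistent}, we obtain on $B_6$
\[
|a^x-\bar a^x|\lesssim\varrho^t,\qquad|\lambda^x-\bar\lambda^x|\lesssim\varrho^s,\qquad|\mu^x-\bar\mu^x|\lesssim\varrho^s+\varrho^{t+1}.
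\]
Two applications of Lemma~\ref{lem:transform}(ii), with $C\varrho^\beta$ in place of $\delta$, now yield
\begin{align*}
0&=\Sigma(x)+J*(a^x-\bar a^x)(0)-(a^x-\bar a^x)(0)+O(\varrho^{t+\beta\bar m/2}+\varrho^s)\\
&=\Sigma(x)+L_\ell(u-P)(x)+O(\varrho^{t'}).
\end{align*}
Both $\Sigma$ and $L_\ell P$ are smooth with uniform bounds, so $L_\ell u\in\sP^{t'}(0)$. Lemma~\ref{lem:linear}, applied to $u1_{B_1}$, shows that $u\in\sP^{t'+2}(0)$.
\end{proof}

\section{Small-scale regularity}\label{sec:small}

We now pass below the scale $\ell$ and prove the local form of our main result.

\begin{theorem}\label{thm:local}
Let $t\in(1,s+p']\setminus\N$. There are $\delta_0,C>0$, depending only on $d,p,s,t$, such that every $\delta_0$-flat local solution satisfies
\[
\|u\|_{t;B_{1/4}}+\|v\|_{t;B_{1/4}}\le C(1+\ell^{\,s+2-t}).
\]
For $x\in B_{1/4}$, the measure $\kappa'(\psi(x,y))\mu(y)\dd y$ is finite and has barycentre $\nabla u(x)$. If $t>2$, then $|\nabla^2u-\Id|\le\frac12$ on $B_{1/4}$.
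\end{theorem}

To use the smoothing property of $\cT$, we need $a$ and $b$ to have small gradients at unit scale. Lemma~\ref{lem:lipschitz} only gives a bound slightly larger than $1$. This does not prevent $\nabla_y\psi=x-y-\nabla b(y)$ from vanishing on $\{\psi=0\}$, where $|x-y|$ is close to $1$. The next proposition closes this gap.

\begin{proposition}\label{prop:gradient}
For every $\gamma>0$ there are $R,\delta>0$, depending only on $d,p,\gamma$, with the following property. Let $a$, $b$, $\lambda-1$, $\mu-1$ be continuous and bounded by $\delta$ on $B_{3R}$, and let \eqref{eq:Tform} hold on $B_{2R}$. Then $a$ and $b$ are $\gamma$-Lipschitz on $B_1$.
\end{proposition}

\begin{proof}
Here $\ell=1$. The proof of Lemma~\ref{lem:lipschitz} shows that $a,b$ are $2$-Lipschitz on $B_{2R}$. By symmetry and a translation, it suffices to rule out that $a$ is differentiable at $0$ with $e\cdot\nabla a(0)>\gamma$ for some unit vector $e$. We introduce a step size $\tau>0$. We write $o(1)$ for quantities that tend to zero as first $\tau\to0$, and then $R\to\infty$ and $\delta\to0$.

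\step{1. Sliding}
Let $\eta=R^{-3/2}$ and
\[
X(x)=(1-\tau\eta)x+\tau e,\qquad Y(y)=\frac{y+\tau e}{1-\tau\eta}.
\]
The expression $X(x)\cdot Y(y)-x\cdot y$ is the sum of a function of $x$ and a function of $y$. By \eqref{eq:psi}, we therefore have an exact identity
\[
\psi(X(x),Y(y))-\psi(x,y)=\mathsf g(y)-\mathsf f(x)\qquad\text{on }\overline B_R\times\overline B_R,
\]
with continuous functions
\begin{align*}
\mathsf f(x)&=a(X(x))-a(x)-\tau\eta|x|^2+O_R(\tau^2),\\
\mathsf g(y)&=b(y)-b(Y(y))-\tau\eta|y|^2+O_R(\tau^2).
\end{align*}
On $\overline B_R$, both $X$ and $Y$ move points by $\tau(1+o(1))$. Thus $\mathsf f(x),\mathsf g(x)\le\tau(5-\eta|x|^2)$, while $\mathsf f(0)/\tau\to e\cdot\nabla a(0)>\gamma$. So the maximum of $\max(\mathsf f,\mathsf g)$ over $\overline B_R$ is attained at a point of norm at most $\sqrt5R^{3/4}<R/2$.

If it is attained by $\mathsf f$ at $x$, then with $x'=X(x)$ and $\tau$ small,
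\begin{equation}\label{eq:slide}
a(x')-a(x)\ge\gamma\tau,\qquad\psi(x',Y(y))\le\psi(x,y)\quad\text{for all }y\in B_{R-1}.
\end{equation}
If it is attained by $\mathsf g$ at $y'$, put $y=Y(y')$. Then $b(y')-b(y)\ge\gamma\tau$, and $\psi(X^{-1}(x),y')\le\psi(x,y)$ for all $x\in B_{R-1}$. Replacing $e$ by $-e$ turns $(X,Y)$ into $(Y^{-1},X^{-1})$. So this is \eqref{eq:slide} with the roles of the variables exchanged, and we may assume \eqref{eq:slide}.

\step{2. Balance of mass}
Write $x'-x=\tau_1n$ with $|n|=1$ and $\tau_1=\tau(1+o(1))$. By the first part of \eqref{eq:slide},
\[
\psi(x',x+z)-\psi(x,x+z)=\tau_1(n\cdot z-\xi)\qquad\text{for some }\xi\ge\gamma/2 .
\]
Let $\mathsf r(z)=\kappa(\psi(x,x+z))$ and $\mathsf r'(z)=\kappa(\psi(x',x+z))$. Both are supported in $B_2$ and equal $\kappa(\psi_0)+o(1)$ uniformly. We have $\mathsf r'\ge\mathsf r$ on $H=\{n\cdot z>\xi\}$ and $\mathsf r'\le\mathsf r$ elsewhere. Their integrals against $\mu(x+\cdot)$ agree, so
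\begin{equation}\label{eq:balance}
(1-\delta)\int_{H^c}(\mathsf r-\mathsf r')\dd z\le(1+\delta)\int_H(\mathsf r'-\mathsf r)\dd z .
\end{equation}

Integration in the direction $n$ shows that
\[
I:=\int_{\{n\cdot z=0\}}\kappa(\psi_0)\dd\mathscr H^{d-1}=\int_{\{n\cdot z<0\}}\kappa'(\psi_0)|n\cdot z|\dd z .
\]
The integral of $\kappa(\psi_0)$ over any hyperplane is at most $I$. We use the second part of \eqref{eq:slide} and change variables by $Y$, whose Jacobian is $1+\tau o(1)$. This gives
\[
\int_H\mathsf r'\dd z\le(1+\tau o(1))\int_{\{n\cdot z>\xi-\tau(1+o(1))\}}\mathsf r\dd z\le\int_H\mathsf r\dd z+\tau(I+o(1)).
\]
On the other hand, for each fixed $\theta<1$, the mean value theorem on $B_\theta$ yields
\[
\int_{H^c}(\mathsf r-\mathsf r')\dd z\ge\tau\Big(\int_{B_\theta\cap\{n\cdot z<0\}}\kappa'(\psi_0)\big(|n\cdot z|+\tfrac\gamma2\big)\dd z-o(1)\Big).
\]
For $\theta=\theta(d,p,\gamma)$ close to $1$, the last integral is strictly larger than $I$. This contradicts \eqref{eq:balance}.
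\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By symmetry it suffices to treat $u$. Fix $x_0\in B_{1/4}$. In Steps 1 and 2 we replace the solution by the centred one given by Proposition~\ref{prop:centre}. Let $P$ be its polynomial at the origin from Proposition~\ref{prop:higher}, and let $\Sigma$ be the corresponding function \eqref{eq:Sigma}.

\step{1. Blow-up}
Let $R=(\log\ell)^2$ and
\[
\hat a(z)=\ell^{-2}a(\ell z),\quad\hat b(z)=\ell^{-2}b(\ell z),\quad\hat\lambda(z)=\lambda(\ell z),\quad\hat\mu(z)=\mu(\ell z).
\]
On $B_{10R}$, the functions $\hat a$, $\hat b$, $\hat\lambda-1$, $\hat\mu-1$ are $O(\ell^\beta R^3)$, which tends to zero with $\ell$. As the solution is centred, \eqref{eq:growth} holds for small $\delta_0$, and \eqref{eq:Tform} is satisfied on $B_{4R}$. Proposition~\ref{prop:gradient} then shows that, for small $\delta_0$,
\begin{equation}\label{eq:smallgrad}
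\|\hat a\|_{1;B_{3R}}+\|\hat b\|_{1;B_{3R}}\le\delta_1 .
\end{equation}
In particular, the barycentre formula at $x_0$ follows from Lemma~\ref{lem:transform}(iv).

As a reference we take
\[
\bar a(z)=\ell^{-2}P(\ell z)-\tfrac12|z|^2,\quad\bar\lambda=P_\lambda(\ell\,\cdot),\quad\bar\mu=P_\mu(\ell\,\cdot),\quad\bar b=\cT[\bar a,\bar\lambda].
\]
The polynomials $\bar a$, $\bar\lambda-1$, $\bar\mu-1$ have coefficients $O(\ell^\beta)$. By Lemma~\ref{lem:transform}, on $B_{4R}$ all four functions have bounded derivatives of every order, and $\|\bar a\|_1+\|\bar b\|_1\le\delta_1$.

The data $(\bar a^x,\bar\lambda^x,\bar\mu^x)$ at $x=\ell z$ arise from $(\bar a,\bar\lambda,\bar\mu)$ by the rescaling with base points $z$, $z+\nabla\bar a(z)$ and $A=\Id$, $k=r=1$. This only translates $\psi$. The resulting small shift of the balls in the definition of $\cT$ has no effect, as the integrands vanish near their boundaries. Hence
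\[
\cT[\bar b,\bar\mu]=\bar a+\Sigma(\ell\,\cdot)\qquad\text{on }B_{3R}.
\]

Put $\mathsf e(z)=\ell^s(1+|z|)^{s+2}$. For $|z|\le3R$, Proposition~\ref{prop:higher} and Taylor's formula give
\[
\|\hat a-\bar a\|_{0;B_3(z)}+\|\hat\lambda-\bar\lambda\|_{s;B_3(z)}+\|\hat\mu-\bar\mu\|_{s;B_3(z)}\lesssim\mathsf e(z).
\]
By Lemma~\ref{lem:transform}(i), also $|\hat b-\bar b|+|\Sigma(\ell\,\cdot)|\lesssim\mathsf e$ on $B_{2R}$. The derivatives of $\Sigma(\ell\,\cdot)$ of order $j>s$ are $O(\ell^j)$. By interpolation on unit balls, each derivative of $\Sigma(\ell\,\cdot)$ is thus $O(\mathsf e)$ on $B_{2R}$.

\step{2. Bootstrap}
For integers $0\le n\le R/3$ and $\tau\ge0$, let
\[
X_\tau(n)=\sup_{|z|\le3n}\big(\|\hat a-\bar a\|_{1+\tau;B_1(z)}+\|\hat b-\bar b\|_{1+\tau;B_1(z)}\big).
\]
Let $\tau\in[0,s]$ and $\tau'\in(0,\tau+m]\setminus\N$. Applying Lemma~\ref{lem:transform}(iv) to both equations in \eqref{eq:Tform}, we find
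\begin{equation}\label{eq:boot}
X_{\tau'}(n)\lesssim X_\tau(n+1)+\ell^s(1+n)^{s+2},\qquad\text{provided }X_\tau(n+1)\lesssim1 .
\end{equation}
For $\tau=0$ the proviso holds by \eqref{eq:smallgrad}. Take $\tau'=\bar m/2$, and interpolate $\|\cdot\|_1$ between $\|\cdot\|_{1+\tau'}$ and $\|\cdot\|_0$. This gives
\[
X_0(n)\le\tfrac12X_0(n+1)+C\ell^s(1+n)^{s+2}.
\]
We iterate up to $\lfloor R/3\rfloor$. Since $2^{-R/3}\lesssim\ell^s$, we obtain $X_0(n)\le C_n\ell^s$ for each fixed $n$. Finitely many applications of \eqref{eq:boot} yield $X_s(1)\lesssim\ell^s$, and one more yields
\begin{equation}\label{eq:micro}
\|\hat a-\bar a\|_{t;B_1}\lesssim\ell^s .
\end{equation}
If $t>2$, then $|\nabla^2\hat a(0)|\lesssim\ell^\beta$. The matrix in Proposition~\ref{prop:centre} is $\Id+O(\delta_0)$, so the Hessian bound at $x_0$ follows.

\step{3. Combining the scales}
Return to the original solution and write $t=j+\alpha$ with $\alpha\in(0,1)$. For every $x\in B_{1/4}$ we have found a polynomial $P_x$ which realises $u\in\sP^{s+2}(x)$. By \eqref{eq:micro}, it satisfies on $B_{c\ell}(x)$
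\[
|\nabla^i(u-P_x)|\lesssim\ell^{s+2-i}\quad(i\le j),\qquad[\nabla^j(u-P_x)]_\alpha\lesssim\ell^{s+2-t}.
\]
This gives the required bound for the derivatives of $u$ up to order $j$, and for the H\"older quotient of $\nabla^ju$ at distances less than $c\ell$. If $|x-x'|\ge c\ell$, we use \eqref{eq:consistent} with exponent $s$ to get
\[
|\nabla^ju(x)-\nabla^ju(x')|\lesssim\ell^{s+2-j}+|x-x'|^{s+2-j}+|x-x'|\lesssim(1+\ell^{s+2-t})|x-x'|^\alpha.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and its corollaries}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x_0\in\overline\omega$, let $y_0=T(x_0)$ and normalise $u(x_0)=0$. The matrix $\nabla T(x_0)$ is symmetric and positive definite, and $\lambda(x_0)=\mu(y_0)\det\nabla T(x_0)$. Consider the rescaling
\[
\big(x_0,\ y_0,\ 0,\ \nabla T(x_0)^{-1/2},\ (\lambda(x_0)\mu(y_0))^{-1/2},\ r\big).
\]
The rescaled densities equal $1$ at the origin and tend to $1$ in $C^s(\overline B_1)$ as $r\to0$. The functions $u_0,v_0$ of Lemma~\ref{lem:limit} are of class $C^2$, and their rescalings, taken with $\ell=0$, tend to $\frac12|\cdot|^2$ in $C^2(\overline B_1)$. Fix $r$ so small that these four errors add up to at most $\delta_0/2$.

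By Lemma~\ref{lem:limit}, for small $\e$ the rescaled equations \eqref{eq:system} at points of $B_{1/2}$ only involve points of $B_1$, and the resulting local solution is $\delta_0$-flat. Its length parameter is a fixed multiple of $\ell$. Theorem~\ref{thm:local} shows that $T_\e=\nabla u=x-\frac12\nabla f_\e$ and that \eqref{eq:main} holds in a neighbourhood of $x_0$ independent of $\e$. If $s+p'>2$, we also apply it with a non-integer exponent in $(2,s+p']$, which gives the two-sided bound on $\nabla T_\e$. Finitely many such neighbourhoods cover $\overline\omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lipschitz}]
Condition \eqref{eq:range} says that $\alpha+p'>2$. If $\alpha<1$, apply Theorem~\ref{thm:main} with $s=\alpha$ and $t=\alpha+\min(2,p')\in(2,3)$. If $\alpha=1$, first decrease $\alpha$ slightly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convergence}]
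The convergence follows by interpolation between Lemma~\ref{lem:limit} and the uniform bounds of Theorem~\ref{thm:main}. Under the hypotheses of the second part, \cite[Theorem 1.1]{GO} states that $T$ is a $C^{1,\alpha}$-diffeomorphism between open subsets of $\Omega_0$ and $\Omega_1$ of full measure, where $\alpha\in(0,1)$ is a H\"older exponent of the densities. We take these subsets as $U$ and $V$.
\end{proof}

\section{Optimality of the exponent}\label{sec:sharp}

The examples place a singularity of $\mu$ exactly on the hypersurface $\{\psi(0,\cdot)=0\}$. Since this hypersurface depends on $\mu$, we find $\mu$ as a fixed point.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $g(\sigma)=(-\sigma)_+^s$ in case (i) and $g(\sigma)=\sigma_+^s$ in case (ii).

\step{1. Construction of $\mu$}
Let $\mathcal K$ be the set of probability densities $\mu$ on $\overline B_1$ with $\|\mu-\lambda\|_s\le\e$. It is convex and compact in $C(\overline B_1)$. We use the last statement of Lemma~\ref{lem:limit}, with $T$ the identity. As in the proof of Theorem~\ref{thm:main}, a fixed rescaling at the origin produces a $\delta$-flat local solution, where $\delta\to0$ as $\e\to0$, uniformly over $\mu\in\mathcal K$.

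By Theorem~\ref{thm:local}, there is $r_0>0$ such that, for all small $\e$, $\|v\|_{s+1;B_{r_0}}\le C(\e)$ for every $\mu\in\mathcal K$. Fix $\chi\in C_c^\infty(B_{r_0})$ with $\chi\ge0$ and $\chi=1$ on $B_{r_0/2}$. Consider the map which sends $\mu$ to the probability density on $\overline B_1$ proportional to
\[
1+\tau\chi(y)\,g(\psi(0,y)).
\]
As $g\in C^s_{\rm loc}(\R)$, it maps $\mathcal K$ into itself if $\tau=\tau(\e)>0$ is small. It is continuous, because the potentials are equi-Lipschitz and $\psi$ is uniquely determined by \eqref{eq:system}. By Schauder's theorem it has a fixed point $\mu$.

\step{2. The equation near the origin}
We pass to the blow-up at $x_0=0$ from the proof of Theorem~\ref{thm:local}, and drop the hats. Then \eqref{eq:smallgrad} holds. With $\phi=\psi(0,\cdot)$, we have $\mu=c_1+c_2g(\phi)$ on $B_3$ for some $c_1,c_2>0$. For small $x$, the first equation in \eqref{eq:system} becomes
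\begin{equation}\label{eq:split}
c_1F_m(x)+c_2H(x)=c_0^{-1},
\end{equation}
where
\[
F_m(x)=\int_{B_2}\psi(x,y)_+^m\dd y,\qquad H(x)=\int_{B_2}\psi(x,y)_+^m\,g(\phi(y))\dd y .
\]

By Theorem~\ref{thm:local}, $b\in C^{1+s_1}(B_3)$ for some $s_1>s$. We apply \eqref{eq:F} with $b$ in place of $a$, constant density, and the reference pair $(0,1)$. It shows that $F_m(x)$ is a function of $(x,u(x))$ of class $C^{t_1}$, for some $t_1>s+p'$. By \eqref{eq:split}, near the origin:
\begin{itemize}
\item if $u\in C^t$ with $s+p'<t\le t_1$, then $H\in C^t$;
\item if $s+p'=2$ and $u\in C^{1,1}$, then $H\in C^{1,1}$.
\end{itemize}

We record the geometry of the integrand. The radial derivative of $\phi$ lies in $[-3,-\frac14]$ on $\{\frac12\le|y|\le2\}$, and on each ray $\phi$ takes all values in $[-\frac14,\frac14]$ within this annulus. Further,
\[
\psi(x,y)=\phi(y)+l_x(y),\qquad|l_x(y)-x\cdot y|\le(\delta_1+|x|)|x| .
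\]
For small $x$ we thus have $|l_x|\le3|x|$ on $B_2$, and $l_x\ge|x|/8$ on the sector
\[
\mathcal C_x=\{y:\tfrac12\le|y|\le2,\ x\cdot y\ge\tfrac12|x||y|\}.
\]

\step{3. Proof of (i)}
The integrand of $H$ is $O(|x|^{m+s})$ and vanishes outside $\{-3|x|\le\phi\le0\}$, a set of measure $O(|x|)$. It is $\gtrsim|x|^{m+s}$ on $\mathcal C_x\cap\{-|x|/16\le\phi\le-|x|/32\}$, a set of measure $\gtrsim|x|$. Hence
\[
H(x)\sim|x|^{s+p'}.
\]
As $s+p'\notin\N$, Taylor's theorem shows that $H$ is not of class $C^t$ near $0$ for any $t>s+p'$. By Step 2, neither is $u$.

\step{4. Proof of (ii)}
Now $m+s=1$. Suppose that $u\in C^{1,1}$ near $0$, so that $H\in C^{1,1}$. The proof of \eqref{eq:F} applies equally to the exponent $1$ in place of $m$, so $F_1(x)=\int_{B_2}\psi(x,y)_+\dd y$ is of class $C^{1,1}$ as well. Consider
\[
D(x)=mF_1(x)+sF_1(0)-H(x)=\int_{B_2}\big(m(\phi+l_x)_++s\phi_+-(\phi+l_x)_+^m\phi_+^s\big)\dd y .
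\]
The integrand is nonnegative by Young's inequality, and $D(0)=0$. Since $D\in C^{1,1}$, it follows that $D(x)=O(|x|^2)$.

On $\mathcal C_x\cap\{|x|\le\phi\le\frac14\}$ we have $0\le l_x/\phi\le3$. By the strict concavity of $\sigma\mapsto(1+\sigma)^m$, the integrand is there $\gtrsim l_x^2/\phi\gtrsim|x|^2/\phi$. Integrating along rays gives
\[
D(x)\gtrsim|x|^2\log\frac1{4|x|},
\]
a contradiction.
\end{proof}

\end{document}
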